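\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Neural collapse from small initialization\\ characterizes the square loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixon, Parshall and Pi explained neural collapse in the unconstrained features model by following gradient flow for the square loss from a small initialization.
We show that this explanation is confined to quadratic losses.
For every other loss in a large convex family, at all but a discrete set of label smoothing levels, the trainable bias makes gradient flow select a simplex that is \textit{flattened} along one axis, with positive probability, even in the limit of vanishing initialization.
For cross-entropy, this occurs at every smoothing level, and we determine the order of the distortion.
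\end{abstract}

\section{Introduction}

Suppose a training set has $N$ examples from each of $C$ classes, and let $c_i\in[C]$ be the class of example $i$.
In the \textit{unconstrained features model} of Mixon, Parshall and Pi~\cite{MixonPP:20}, the feature vectors $h_i\in\mathbb{R}^p$ are free variables.
We arrange them by class as the columns of $H\in\mathbb{R}^{p\times CN}$.
They are trained along with $W\in\mathbb{R}^{C\times p}$ and $b\in\mathbb{R}^C$ by gradient flow on
\[
R_e(H,W,b):=\sum_{i=1}^{CN}\mathcal{L}_{c_i}(Wh_i+b),
\]
where $\mathcal{L}_c$ is the loss for class $c$.
Write $\mu_c$ for the class means, $\mu_G$ for their average, and $w_c^\top$ for the rows of $W$.
Papyan, Han and Donoho~\cite{PapyanHD:20} gave the name \textbf{neural collapse} to the following properties of trained networks.

\medskip
\noindent\textbf{(NC1)} Every feature vector equals its class mean.

\smallskip
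\noindent\textbf{(NC2)} The vectors $\mu_c-\mu_G$ are the vertices of a regular simplex.

\smallskip
\noindent\textbf{(NC3)} Up to a common positive factor, $w_c$ equals $\mu_c-\mu_G$.

\smallskip
\noindent\textbf{(NC4)} For every $z$, the maximizers of $(Wz+b)_c$ are the minimizers of $\|z-\mu_c\|$.

\medskip

Most global minimizers of $R_e$ lack these properties, and so any explanation must involve the dynamics.
The explanation in~\cite{MixonPP:20} has two steps.
A small initialization first aligns with a certain subspace $S$, and gradient flow within $S$ then converges to a strong form of neural collapse.
The square loss is chosen there as a matter of convenience, and later work suggests that the choice should not matter.
With weight decay, global minimizers exhibit neural collapse for cross-entropy~\cite{ZhuEtal:21}, the square loss~\cite{ZhouEtal:22a}, and a broad family that includes label smoothing~\cite{GuoEtal:24,ZhouEtal:22b}.
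Without weight decay or bias, cross-entropy gradient flow converges in direction to a stationary point of a margin problem~\cite{JiEtal:21}, and to neural collapse from a Hadamard initialization~\cite{GarrodKT:25}.

We show that the choice does matter.
Take $C\geq3$, initialize at $\varepsilon$ times a Gaussian pair $(H_0,W_0)$ with zero bias, train to convergence, and then let $\varepsilon\to0$.
For each loss in a family that contains the square loss and label-smoothed cross-entropy, we identify the outcome on an event whose probability is positive for all $p\geq C-1$ and tends to $1$ exponentially in $p$.
The outcome is a global minimizer whose centered class means form a regular simplex compressed by a factor $\sqrt r\geq1$ along $\mu_G$.
For quadratic losses, $r=1$, as~\cite{MixonPP:20} anticipates.
For \textit{every} other loss in the family, $r>1$ at all but a discrete set of smoothing levels, and then (NC2), (NC3) and (NC4) all fail.
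For cross-entropy there is no exceptional level, and $r-1$ has order $1/(Np)$ as $p\to\infty$.
This error is small, but it cannot be removed by shrinking the initialization.
In particular, vanishing initialization and vanishing weight decay select different minimizers.

Two earlier papers are closest to ours.
Seleznova et al.~\cite{SeleznovaEtal:23} derive neural collapse for the square loss from a conserved quantity together with the assumption $\mu_G=0$, and they compute how a general bias would deform the limit.
The algebra in our Theorem~\ref{thm.selection} is of the same kind.
Our contribution is to determine whether gradient flow delivers $\mu_G=0$.
Wang et al.~\cite{WangEtal:22} show, for a model with activations of degree at least three, that classes learned at different times acquire different biases after a finite training time, even on balanced data.
A similar effect drives our examples, and we prove that it leaves a permanent mark on the geometry.
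A different obstruction, due to the optimizer, appears in~\cite{ZhaoEtal:26}.

Section~2 introduces our losses and the flattened configurations.
Section~3 shows that vanishing initialization selects such a configuration, and Section~4 determines when the flattening is nontrivial.
Section~5 lists some open questions.

\section{Symmetric losses and flattened neural collapse}

Throughout, $C\geq2$ and $p\geq C-1$, and $\|\cdot\|$ is the Euclidean or Frobenius norm.
Let $\Pi:=I_C-\frac1C1_C1_C^\top$ be the projection onto $E:=1_C^\perp$.
We consider the losses
\begin{equation}
\label{eq.loss}
\mathcal{L}_c(u):=\varphi(\Pi u)-\tau\langle\Pi u,e_c\rangle+\frac{\lambda}{2C}(1_C^\top u-1)^2,
\end{equation}
where $\tau>0$, $\lambda\geq0$, and $\varphi\colon E\to\mathbb{R}$ is real analytic, is invariant under coordinate permutations, and has positive definite Hessian everywhere.
The parameter $\tau$ corresponds to the smoothed label $y_c:=\tau e_c+\frac{1-\tau}{C}1_C$.
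Taking $\varphi(u)=\frac12\|u\|^2$ and $\lambda=1$ gives $\frac12\|u-y_c\|^2$ up to a constant, and $\tau=1$ is then the setting of~\cite{MixonPP:20}.
Taking $\varphi(u)=\log\sum_ce^{u_c}$ and $\lambda=0$ gives cross-entropy against $y_c$, that is, label smoothing~\cite{SzegedyEtal:16}.

We apply $\nabla\varphi\colon E\to E$ to matrices column by column.
By symmetry, $\nabla\varphi(z\Pi)=\rho(z)\Pi$ for an analytic function $\rho$ with $\rho(0)=0$ and $\rho'>0$.
We assume
\[
0<\tau<\tau_{\max}:=\sup\rho,
\qquad\text{and we put}\qquad
a:=\rho^{-1}(\tau).
\]
For cross-entropy, $\tau_{\max}=1$.
Put $\beta:=1/C$ if $\lambda>0$ and $\beta:=0$ otherwise.
Then $\mathcal{L}_c$ attains its minimum at $a\Pi e_c+\beta1_C$.

We say $(H,W,b)$ exhibits \textbf{flattened neural collapse} with ratio $r\geq1$ if there is a matrix $Q\in\mathbb{R}^{p\times C}$ with $Q^\top Q=a\Pi$ and a unit vector $\omega$ in its column space such that, with $\Sigma:=I_p+(\sqrt r-1)\omega\omega^\top$,
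\begin{align}
\tag{FNC1}
W^\top&=N^{1/4}\Sigma Q,\\
\tag{FNC2}
H&=(N^{-1/4}\Sigma^{-1}Q+\mu_G1_C^\top)\otimes1_N^\top,
\qquad
\mu_G=N^{-1/4}\sqrt{\tfrac aC(r-\tfrac1r)}\,\omega,\\
\tag{FNC3}
b&=\beta1_C-W\mu_G.
\end{align}
We call the case $r=1$ \textbf{strong neural collapse}.
For the square loss with $\tau=1$, this agrees with the definition in~\cite{MixonPP:20}.

\begin{lemma}
\label{lem.flat}
Suppose $(H,W,b)$ exhibits flattened neural collapse with ratio $r$.
\begin{itemize}
\item[(a)] $(H,W,b)$ is a global minimizer of $R_e$ and satisfies (NC1).
\item[(b)] If $C\geq3$ and $r>1$, then each of (NC2), (NC3) and (NC4) fails.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), note that $h_i$ depends only on $c_i$ and that $Wh_i+b=a\Pi e_{c_i}+\beta1_C$.

For (b), the nonzero singular values of $\Sigma^{-1}Q$ are $\sqrt{a/r}$ and $C-2$ copies of $\sqrt a$.
Since they are not all equal, (NC2) fails.
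Let $q_c$ be the columns of $Q$.
Observe that $\Sigma q$ is parallel to $\Sigma^{-1}q$ only if $q$ is parallel or orthogonal to $\omega$.
Under (NC3), this applies to every $q_c$.
Since $\omega$ lies in their span, some $q_c$ is parallel to $\omega$.
But every other vertex has cosine $-1/(C-1)\notin\{0,\pm1\}$ with $q_c$, a contradiction.

Finally, the $w_c$ are affinely independent.
Hence the points at which classes $c$ and $c'$ both maximize $Wz+b$ contain a nonempty relatively open subset of a hyperplane with normal $w_c-w_{c'}$.
Under (NC4), this normal is parallel to $\mu_c-\mu_{c'}$.
Then every edge $q_c-q_{c'}$ is parallel or orthogonal to $\omega$, and some edge is parallel to it.
This is impossible, since adjacent edges meet at $60^\circ$.
\end{proof}

\section{The effect of vanishing initialization}

Fix $(H_0,W_0)$, and let $Z_\varepsilon(\cdot)$ solve
\[
Z_\varepsilon'=-\nabla R_e(Z_\varepsilon),
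\qquad
Z_\varepsilon(0)=(\varepsilon H_0,\varepsilon W_0,0).
\]
Since $R_e$ is bounded below, the solution exists for all positive time.
We say $(H_0,W_0)$ \textbf{selects} $Z_*$ if $Z_\varepsilon(t)$ converges to a global minimizer $Z_\varepsilon(\infty)$ for every sufficiently small $\varepsilon>0$, and $Z_\varepsilon(\infty)\to Z_*$ as $\varepsilon\to0$.

We first pass to a smaller system.
For $U,V\in\mathbb{R}^{p\times C}$ with $U1_C=0$ and for $b\in E$, put
\[
\iota(U,V,b):=(N^{-1/4}V\otimes1_N^\top,~N^{1/4}U^\top,~b),
\]
and consider
\begin{equation}
\label{eq.reduced}
\begin{gathered}
U'=-VA^\top,\qquad V'=-UA,\qquad b'=-\sqrt N\,A1_C,\\
A:=\tau^{-1}\nabla\varphi(L)-\Pi,\qquad L:=U^\top V+b1_C^\top.
\end{gathered}
\end{equation}
As in Theorem~2 of~\cite{MixonPP:20}, the initial growth takes place in $T:=\{\iota(X,X,0):X1_C=0\}$.
The orthogonal projection of $(H_0,W_0,0)$ onto $T$ is $\iota(X_0,X_0,0)$, where
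\begin{equation}
\label{eq.seed}
X_0:=\tfrac12N^{-1/4}\big(W_0^\top+N^{-1/2}H_0(I_C\otimes1_N)\big)\Pi.
\end{equation}
The next lemma follows the trajectory out of the origin.
Limits of this type are classical, and they appear for matrix factorization in~\cite{GusevGY:26,JacotEtal:21,LiLL:21}.
We include a proof because we need the bias and the analytic dependence.
From here on, $K$ denotes a positive constant that may change from line to line.

\begin{lemma}
\label{lem.escape}
Suppose $X1_C=0$, and let $\Gamma_X^s$ solve \eqref{eq.reduced} with $\Gamma_X^s(s)=e^s(X,X,0)$.
\begin{itemize}
\item[(a)]
There is a unique solution $\Gamma_X=(U,V,b)$ of \eqref{eq.reduced} on $\mathbb{R}$ with $\Gamma_X(t)=e^t(X,X,0)+O(e^{2t})$ as $t\to-\infty$.
It is the limit of $\Gamma^s_X$ as $s\to-\infty$.
Furthermore, $\Gamma_X(t)$ is analytic in $(X,\tau)$, and both the expansion and the limit may be differentiated in $X$.
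\item[(b)]
At all times, $UU^\top=VV^\top$, and the columns of $U$ and $V$ lie in the column space of $X$.
\item[(c)]
For every $t$, we have $Z_\varepsilon\big(\frac{t-\log\varepsilon}{\tau\sqrt N}\big)\to\iota(\Gamma_{X_0}(t))+(0,0,\beta1_C)$ as $\varepsilon\to0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $s:=\log\varepsilon$ and $\lambda_1:=\lambda C\sqrt N/\tau$, and define
\[
Y(t):=Z_\varepsilon\Big(\frac{t-s}{\tau\sqrt N}\Big)-\Big(0,0,\frac{1-e^{-\lambda_1(t-s)}}{C}1_C\Big).
\]
Let $\tilde R$ be the risk obtained by replacing $(1_C^\top u-1)^2$ with $(1_C^\top u)^2$ in \eqref{eq.loss}, and put $f:=-\nabla\tilde R/(\tau\sqrt N)$.
Substitution gives
\begin{equation}
\label{eq.shifted}
Y'=f(Y)+\lambda_1e^{-\lambda_1(t-s)}\mathcal{B}Y,
\qquad
Y(s)=e^sY_0,
\end{equation}
where $Y_0:=(H_0,W_0,0)$ and $\mathcal{B}(H,W,b):=\frac{1}{C^2N}(W^\top1_C1_{CN}^\top,1_C1_{CN}^\top H^\top,0)$.
On the image of $\iota$, the equation $Y'=f(Y)$ is precisely \eqref{eq.reduced}.
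We have $f(0)=0$, and $\mathcal{A}:=Df(0)$ is given by
\[
\mathcal{A}(H,W,b)=\big(N^{-1/2}W^\top(\Pi\otimes1_N^\top),~N^{-1/2}(\Pi\otimes1_N^\top)H^\top,~-\tau^{-1}Mb\big)
\]
for a positive semidefinite $M$ that does not depend on $\tau$.
Thus $\mathcal{A}$ is self-adjoint, equals the identity on $T$, and is negative semidefinite on $T^\perp$.
Also, $\mathcal{B}$ is self-adjoint and vanishes on $T$, and its coefficient in \eqref{eq.shifted} has integral at most $1$.
It follows that the linear part of \eqref{eq.shifted}, run from time $u$ to time $t$, acts as $e^{t-u}$ on $T$ and has norm at most $K$ on $T^\perp$.

The nonlinear part is $O(\|Y\|^2)$.
Variation of constants and a continuity argument therefore give $t_0$ and $K$, independent of $s$ and uniform over bounded $Y_0$, with $\|Y(t)\|\leq Ke^t$ on $[s,t_0]$.
Inserting this bound into the same formula gives
\begin{equation}
\label{eq.early}
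\|Y(t)-e^t\Pi_TY_0\|\leq K(e^s+e^{2t}),\qquad s\leq t\leq t_0,
\end{equation}
where $\Pi_T$ is the projection onto $T$.
By Arzel\`a--Ascoli, every sequence $s\to-\infty$ has a subsequence along which $Y$ converges to a solution of $Y'=f(Y)$ of the form $e^t\Pi_TY_0+O(e^{2t})$.
There is only one such solution.
Indeed, the difference $D$ of two of them satisfies $\|D\|'\leq(1+Ke^t)\|D\|$, and so $\|D(t)\|\leq Ke^{t-u}\|D(u)\|\leq Ke^{t+u}\to0$ as $u\to-\infty$.
Hence $Y(t)$ converges for $t\leq t_0$, and then for all $t$ by continuous dependence.

The same argument applies without the $\mathcal{B}$ term and with $Y_0=\iota(X,X,0)$, in which case $Y=\iota(\Gamma_X^s)$.
This proves (c) and the first two claims in (a).
For $t\leq t_0$, it also applies to complex $(X,\tau)$ near a real pair, since $f$ extends holomorphically and $\operatorname{Re}\langle Y,\mathcal{A}Y\rangle\leq0$ still holds on $T^\perp$.
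The maps $(X,\tau)\mapsto\Gamma^s_X(t)$ are holomorphic and locally bounded uniformly in $s$.
The rest of (a) then follows from Vitali's theorem, Cauchy's estimates, and the analyticity of the flow after time $t_0$.

For (b), it suffices to consider $\Gamma^s_X$.
The matrix $UU^\top-VV^\top$ has derivative zero by \eqref{eq.reduced}, as in~\cite{DuHL:18}.
If $z^\top X=0$, then $(z^\top U,z^\top V)$ solves a homogeneous linear equation with zero initial value.
\end{proof}

By uniqueness, multiplying $X$ by a positive scalar only shifts time.
Likewise, $\Gamma_X$ is equivariant under permutations of the classes and linear isometries of the column space.
By the polar decomposition, the study of $X$ of rank $C-1$ thus reduces to the cone
\[
\mathcal{P}:=\{X\in\mathbb{R}^{C\times C}:X=X^\top\succeq0,~\ker X=\operatorname{span}\{1_C\}\},
\]
with $E$ serving as the feature space.
The simplest member is $X=\Pi$, for which
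\begin{equation}
\label{eq.symmetric}
\Gamma_\Pi=(x\Pi,x\Pi,0),
\qquad
\tau x'=(\tau-\rho(x^2))x,
\end{equation}
and $x$ increases from $0$ to $\sqrt a$.
Let $\mathcal{G}$ be the set of $(X,\tau)\in\mathcal{P}\times(0,\tau_{\max})$ for which $\Gamma_X(t)$ converges to a point with $L=a\Pi$.
By \eqref{eq.symmetric}, $\mathcal{G}$ contains every $(\Pi,\tau)$.

\begin{lemma}
\label{lem.basin}
The set $\mathcal{G}$ is open, and $\Gamma_X(\infty)$ is analytic on $\mathcal{G}$.
Its derivatives in $X$ are the limits of those of $\Gamma_X(t)$.
\end{lemma}

\begin{proof}
Fix a member of $\mathcal{G}$ with limit $(U_*,V_*,b_*)$.
Since $U_*^\top V_*\Pi=a\Pi$, the matrix $U_*$ is injective on $E$.
Put $D:=L-a\Pi$.
Then $A=\mathcal{H}D$, where $\mathcal{H}$ is the average of $\tau^{-1}\nabla^2\varphi$ over the segment from $a\Pi$ to $L$, acting columnwise.
By \eqref{eq.reduced},
\[
D'=-\mathcal{M}\mathcal{H}D,
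\qquad
\mathcal{M}A:=U^\top UA+AV^\top V+\sqrt NA1_C1_C^\top.
\]
The values $\mathcal{M}_*$ and $\mathcal{H}_*$ at the limit point are positive definite on matrices with columns in $E$.
By continuity, for $(U,V,b,\tau)$ in a small complex neighborhood of that point,
\[
\langle D,\mathcal{H}_*D\rangle'
=-2\operatorname{Re}\langle\mathcal{H}_*D,\mathcal{M}\mathcal{H}D\rangle
\leq-\|D\|^2/K,
\qquad
\|(U,V,b)'\|\leq K\|D\|.
\]
Consequently, complex solutions that start in a smaller neighborhood never leave the larger one, and they converge uniformly with $D\to0$.
For a sufficiently large $t_1$, Lemma~\ref{lem.escape}(a) places $\Gamma_X(t_1)$ in the smaller neighborhood for all nearby complex $(X,\tau)$.
The result follows, since $\Gamma_X(\infty)$ is then a uniform limit of holomorphic functions.
\end{proof}

Let $\Omega_\tau$ be the connected component of $\{X:(X,\tau)\in\mathcal{G}\}$ that contains $\Pi$.
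This is an open cone that does not depend on $p$.
Write $m:=\frac1CV1_C$ for the rescaled global mean, and let $m_\tau(X)$ be its limit along $\Gamma_X$.
From now on, $H_0$ and $W_0$ have independent standard Gaussian entries, and $\mathcal{E}$ denotes the event that $(X_0^\top X_0)^{1/2}\in\Omega_\tau$.

\begin{theorem}
\label{thm.selection}
\
\begin{itemize}
\item[(a)]
We have $\mathbb{P}(\mathcal{E})>0$ and $\mathbb{P}(\mathcal{E})\geq1-Ke^{-p/K}$, where $K$ does not depend on $p$.
\item[(b)]
On $\mathcal{E}$, the pair $(H_0,W_0)$ selects a point of flattened neural collapse, whose ratio satisfies
\[
r-\frac1r=\frac Ca\|m_\tau(X)\|^2,\qquad X:=(X_0^\top X_0)^{1/2}.
\]
\item[(c)]
If $m_\tau$ is not identically zero on $\Omega_\tau$, then $r>1$ almost surely on $\mathcal{E}$.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq.seed}, $X^2$ is a constant multiple of $\frac1p\sum_{j=1}^pg_jg_j^\top$, where the $g_j$ are independent with distribution $\mathsf{N}(0,\Pi)$.
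This Wishart matrix has a positive density on $\mathcal{P}$, since $p\geq C-1$.
By Bernstein's inequality applied to its entries, it lies in any fixed neighborhood of $\Pi$ with probability at least $1-Ke^{-p/K}$.
This gives (a).
It also reduces (c) to (b), since a nonzero analytic function on a connected open set vanishes only on a null set.

For (b), write $(U,V,b)=\Gamma_{X_0}(\infty)$.
The identity $L=a\Pi$ splits into
\begin{equation}
\label{eq.split}
U^\top V\Pi=a\Pi,\qquad b=-U^\top m.
\end{equation}
We work in the column space of $X_0$, on which $P:=UU^\top$ is invertible.
Then $V\Pi=aP^{-1}U$, and Lemma~\ref{lem.escape}(b) gives
\[
P=VV^\top=a^2P^{-1}+Cmm^\top.
\]
Since $z\mapsto z-a^2/z$ is increasing on $(0,\infty)$, it follows that $P$ equals $a$ on $m^\perp$ and $Pm=arm$, with $r$ as stated.
Take $\omega:=m/\|m\|$, or any unit vector in the column space if $m=0$.
Then $P=a\Sigma^2$ on this space.
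Hence $Q:=\Sigma^{-1}U$ satisfies $Q^\top Q=a\Pi$ and $V\Pi=\Sigma^{-1}Q$, and so $Z_*:=\iota(U,V,b)+(0,0,\beta1_C)$ exhibits flattened neural collapse.

It remains to exchange the limits in $t$ and $\varepsilon$, for which we use the stability argument of~\cite{AbsilK:06}.
Put $e:=R_e-R_e(Z_*)\geq0$.
Since $e$ is analytic, the \L ojasiewicz inequality~\cite{Lojasiewicz:65} gives $\vartheta\in(0,1)$ such that $e^\vartheta\leq K\|\nabla e\|$ near $Z_*$.
There, gradient flow satisfies $\|Z'\|\leq-K(e^{1-\vartheta})'$ while $e>0$.
Given a small $\delta>0$, any trajectory that comes sufficiently close to $Z_*$ thus has remaining length less than $\delta$.
It converges to a critical point, at which $e=0$ by the same inequality.
By Lemma~\ref{lem.escape}(c) with $t$ large, this applies to $Z_\varepsilon$ for every small $\varepsilon$.
\end{proof}

We call a loss \textbf{flattening} if $m_\tau$ is not identically zero on $\Omega_\tau$.
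The trainable bias is essential here.
If $\lambda=0$ and $b$ is held at zero, then the proofs above go through with $b$ deleted, and \eqref{eq.split} forces $m=0$.
Without a bias, label smoothing therefore selects strong neural collapse with probability at least $1-Ke^{-p/K}$.

\section{The effect of the loss function}

The mechanism behind flattening is visible in the identity
\[
m'=\frac{1}{C\sqrt N}\,Ub',
\]
which follows from \eqref{eq.reduced}.
A random initialization gives some classes a head start.
Under a nonquadratic loss, the bias moves to compensate, and it moves back once the other classes catch up.
Since $U$ has grown in the meantime, the two contributions to $m$ need not cancel.
Our first main result shows that only quadratic losses avoid this at every smoothing level.

\begin{theorem}
\label{thm.rigid}
Fix $N$, $\varphi$ and $\lambda$.
\begin{itemize}
\item[(a)]
If $\varphi$ is quadratic or $C=2$, then for every $\tau$, the pair $(H_0,W_0)$ almost surely selects a point of strong neural collapse.
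\item[(b)]
Otherwise, the loss is flattening for all $\tau$ outside a set that has no accumulation point in $[0,\tau_{\max})$.
Furthermore, for each $p\geq C-1$, we have $\mathbb{P}(\mathcal{E})\to1$ as $\tau\to0$.
\end{itemize}
\end{theorem}

\begin{proof}
By symmetry, $\nabla\varphi(0)=0$ and $\nabla^2\varphi(0)=\theta I$ on $E$ for some $\theta>0$.
If $\varphi$ is quadratic, then $A=L/a-\Pi$, and $\Gamma_X$ is the familiar solution~\cite{MixonPP:20,SaxeMG:14}
\[
U=V=e^tX(I+e^{2t}X^2/a)^{-1/2},\qquad b=0.
\]
Thus $\Omega_\tau=\mathcal{P}$ and $m_\tau=0$.
If $C=2$, then $\mathcal{P}$ is the ray through $\Pi$, and \eqref{eq.symmetric} gives the same conclusion.
This proves (a).

For (b), let $\varphi_\ell$ be the first nonzero homogeneous Taylor term of $\varphi$ at $0$ with degree $\ell\geq3$.
We will compute the leading term of $m_\tau$ as $\tau\to0$.
Put
\[
s:=\tau/\theta,\qquad \eta:=s^{\ell-2}/\theta,\qquad \sigma:=s/(C\sqrt N).
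\]
For the rest of this proof, divide $U$ and $V$ by $\sqrt s$, divide $b$ by $s$, and shift time so that again $U,V=e^tX+O(e^{2t})$.
The equations for $U$ and $V$ are unchanged, while
\[
A=L-\Pi+\eta g_\tau(L),\qquad \sigma b'=-\tfrac1CA1_C,\qquad m'=\sigma Ub'.
\]
Here, $g_\tau(0)=0$, and $g_\tau\to\nabla\varphi_\ell$ in $C^1$ on bounded sets.
Integrating gives
\begin{align}
\label{eq.bint}
b(t)&=-\int_{-\infty}^t\frac{e^{-(t-u)/\sigma}}{\sigma}\Big(U^\top m+\frac\eta Cg_\tau(L)1_C\Big)(u)\,du,\\
\label{eq.mint}
m(t)&=\sigma U(t)b(t)-\sigma\int_{-\infty}^tU'(u)b(u)\,du.
\end{align}
Let $X$ range over a compact convex set $\mathcal{K}\subseteq\mathcal{P}$ that contains $\Pi$.
All constants below are uniform over $X\in\mathcal{K}$ and small $\tau$.

First, we compare with the quadratic solution $U_0:=e^tX(I+e^{2t}X^2)^{-1/2}$ on $(-\infty,t_1]$ for an arbitrary fixed $t_1$.
We have $U_0'=-U_0A_0$, where $A_0:=U_0^2-\Pi$ has operator norm at most $1$.
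Put
\[
D:=(U-U_0,V-U_0),\qquad
\Delta(t):=\sup_{u\leq t}e^{-u}\|D(u)\|,\qquad
B(t):=\sup_{u\leq t}\|b(u)\|.
\]
Both $\Delta$ and $B$ tend to $0$ as $t\to-\infty$.
As long as they are at most $1$, we have $\|U\|,\|V\|\leq Ke^t$ and $\|g_\tau(L)\|\leq K(e^{2t}+B)$.
Also, $\|m\|\leq e^t\Delta$, since $U_01_C=0$.
For small $\eta$, \eqref{eq.bint} then gives $B\leq K(\Delta+\eta)e^{2t}$, and hence $\|A-A_0\|\leq K(\Delta+\eta)e^{2t}$.
It follows that
\[
\|D\|'\leq\|D\|+K(\Delta+\eta)e^{3t},
\qquad\text{and so}\qquad
\Delta(t)\leq K\int_{-\infty}^t(\Delta(u)+\eta)e^{2u}\,du.
\]
Gr\"onwall's inequality gives $\Delta,B\leq K\eta$.
By continuity, these bounds hold up to time $t_1$ when $\tau$ is small.

Next, we control $t\geq t_1$.
We may write $A=\nabla F(L)$ for a convex function $F$ with minimum value $0$.
As $\tau\to0$, its Hessian tends to the identity on bounded sets and its minimizer $L_*=(a/s)\Pi$ tends to $\Pi$.
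Consider the region where $\|L-\Pi\|\leq1$ and $\|U-\Pi\|+\|V-\Pi\|\leq\frac12$.
For small $\tau$, in this region we have $\frac14\|A\|^2\leq F(L)\leq\|A\|^2$ and
\[
F(L)'\leq-\|UA\|^2\leq-\tfrac14F(L),
\qquad
\|U'\|+\|V'\|\leq3\|A\|,
\qquad
\|L-L_*\|\leq2\|A\|.
\]
Thus $\|A(t)\|\leq2\|A(t_1)\|e^{-(t-t_1)/8}$ until the trajectory exits.
By taking $t_1$ large and then $\tau$ small, we make $(U,V,A)(t_1)$ so close to $(\Pi,\Pi,0)$ that it never exits.
The trajectory then converges with $A\to0$.
Therefore $\mathcal{K}\subseteq\Omega_\tau$ for small $\tau$, and since $\mathcal{K}$ was arbitrary, $\mathbb{P}(\mathcal{E})\to1$.
We have also shown that $U$ and $L$ are uniformly bounded and that $\|U'(t)\|\leq Ke^{-|t|/8}$ on all of $\mathbb{R}$.

With these bounds, \eqref{eq.bint} and \eqref{eq.mint} give
\[
\sup\|b\|\leq K\sup\|m\|+K\eta,\qquad \sup\|m\|\leq K\sigma\sup\|b\|,
\]
and so $\sup\|b\|\leq K\eta$ and $\sup\|m\|\leq K\sigma\eta$.
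The kernel in \eqref{eq.bint} is an approximate identity.
The comparison with $U_0$ therefore gives $b(t)/\eta\to-\frac1C\nabla\varphi_\ell(U_0(t)^2)1_C$ and $U'(t)\to U_0'(t)$ for each $t$.
In addition, $b(\infty)=-U(\infty)^\top m(\infty)=O(\sigma\eta)$.
Dominated convergence in \eqref{eq.mint} now yields
\[
\lim_{\tau\to0}\frac{m(\infty)}{\sigma\eta}=J(X):=\frac1C\int_{-\infty}^\infty U_0'(t)\,\nabla\varphi_\ell(U_0(t)^2)\,1_C\,dt.
\]

We claim that $J$ is not identically zero.
The polynomial $\sum_cv_c^{\ell-1}$ does not vanish at $(C-1,-1,\ldots,-1)\in E$, since $C\geq3$ and $\ell\geq3$.
Hence there is a unit vector $v\in E$ with $\varphi_\ell(v)\sum_cv_c^{\ell-1}\neq0$.
Take $X_\delta:=vv^\top+\delta(\Pi-vv^\top)$ and $h(t):=e^t(1+e^{2t})^{-1/2}$.
Then $v^\top U_0'=h'v^\top$, and $U_0^2\to h^2vv^\top$ pointwise and boundedly as $\delta\to0$.
By dominated convergence and Euler's identity,
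\[
\lim_{\delta\to0}\langle v,J(X_\delta)\rangle
=\frac{\ell}{C}\varphi_\ell(v)\sum_cv_c^{\ell-1}\int_0^1h^{2\ell-2}\,dh\neq0.
\]
Fixing a small $\delta$ and taking $\mathcal{K}\ni X_\delta$, we conclude that the loss is flattening for all small $\tau$.

Finally, Lemma~\ref{lem.basin} implies that each Taylor coefficient of $m_\tau$ at $\Pi$ is an analytic function of $\tau\in(0,\tau_{\max})$.
By the above, one of these functions is not identically zero.
Its zeros do not accumulate in $(0,\tau_{\max})$, and they include every $\tau$ for which the loss is not flattening.
\end{proof}

Theorem~\ref{thm.rigid} does not decide any particular value, such as $\tau=0.9$.
For cross-entropy, we can treat every $\tau$ by linearizing along \eqref{eq.symmetric}.
The variation of $m$ changes sign during training, and so the main task is to find coordinates in which the linearized flow preserves positivity.
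Below, $\operatorname{diag}\Xi$ is the vector of diagonal entries of $\Xi$.

\begin{lemma}
\label{lem.derivative}
Take $\varphi(u)=\log\sum_ce^{u_c}$ with $C\geq3$ and $\tau\in(0,1)$.
For symmetric $\Xi$ with $\Xi1_C=0$,
\[
m_\tau(\Pi+\Xi)=\gamma\,\Pi\operatorname{diag}\Xi+O(\|\Xi\|^2)\quad\text{as }\Xi\to0,
\qquad
\frac{1}{K\sqrt N}\leq\gamma\leq\frac{K}{\sqrt N},
\]
where $K$ depends only on $C$ and $\tau$.
\end{lemma}

\begin{proof}
The derivative of $m_\tau$ at $\Pi$ commutes with permutations.
It therefore sends $(e_i-e_j)(e_i-e_j)^\top$ to a vector in $E$ that is fixed by the stabilizer of $\{i,j\}$.
This vector must be $\gamma\Pi(e_i+e_j)$, with $\gamma$ independent of $\{i,j\}$.
These matrices span all $\Xi$, and so it remains to estimate $\gamma$.

Let a dot denote $\tau\frac{d}{dt}$.
With $x$ as in \eqref{eq.symmetric}, abbreviate
\[
n:=C-2,\qquad k:=C\sqrt N,\qquad z:=x^2,\qquad q:=\frac{1}{e^z+C-1},\qquad \rho:=\rho(z)=1-Cq.
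\]
Then $0<\rho<\tau$, and
\[
\dot x=(\tau-\rho)x,\qquad \dot\rho=2zq(\tau-\rho)(1+(n+1)\rho).
\]
Fix a unit vector $v\in E$, let $D_v$ be the diagonal matrix with diagonal $v$, and put $\Xi_v:=\Pi D_v\Pi$.
We have
\[
\Xi_v=D_v-\tfrac1C(v1_C^\top+1_Cv^\top),\quad
\Pi D_v=\Xi_v+\tfrac1Cv1_C^\top,\quad
\operatorname{diag}\Xi_v=\tfrac nCv,\quad
\|\Xi_v\|^2=\tfrac nC.
\]
The softmax of the $c$th column of $z\Pi$ is $\pi=q1_C+\rho e_c$.
The corresponding Hessian $D_\pi-\pi\pi^\top$ annihilates $1_C$, sends $e_c$ to $Cq(q+\rho)\Pi e_c$, and sends $v$ to $qv+Cq\rho v_c\Pi e_c$.
Hence the derivative of $\nabla\varphi$ at $z\Pi$ acts by
\begin{equation}
\label{eq.hessian}
\Xi_v\mapsto q\big((1+n\rho)\Xi_v+\tfrac nC\rho\,v1_C^\top\big),
\qquad
v1_C^\top\mapsto q\big(C\rho\,\Xi_v+(1+\rho)v1_C^\top\big).
\end{equation}
Differentiate $\Gamma_X^s$ at $X=\Pi$ in the direction $\Xi_v$, where $e^{2s}<a$.
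The base solution satisfies \eqref{eq.symmetric} with $x(s)=e^s$.
By \eqref{eq.hessian}, the variation has the form
\[
\delta U=\xi\,\Xi_v,\qquad \delta V=\xi\,\Xi_v+\mu\,v1_C^\top,\qquad \delta b=-\nu v,
\]
with $(\xi,\mu,\nu)=(e^s,0,0)$ at time $s$.
Explicitly, put $y:=\frac{2n}{C}x\xi$ and $w:=x\mu-\nu$, so that $\delta L=\frac Cny\,\Xi_v+w\,v1_C^\top$.
The linearization of \eqref{eq.reduced} is then
\begin{equation}
\label{eq.linear}
\dot y=\alpha y-2zqn\rho\,w,\qquad
\dot\nu=kq\big(\rho y+(1+\rho)w\big),\qquad
\dot\mu=-x\dot\nu/k,
\end{equation}
where $\alpha:=2(\tau-\rho)-2zq(1+n\rho)$.

Now change variables to
\[
\psi:=\mu+\frac{x\nu}{k},\qquad \zeta:=y+\frac{2\rho x}{\tau}\psi.
\]
Then $w=x\psi-(1+z/k)\nu$, and \eqref{eq.linear} becomes
\begin{equation}
\label{eq.positive}
\begin{aligned}
\dot\psi&=\frac{\dot x}{k}\,\nu,\\
\dot\nu&=kq\Big(\rho\,\zeta+\Big(1+\rho-\frac{2\rho^2}{\tau}\Big)x\,\psi-(1+\rho)\Big(1+\frac zk\Big)\nu\Big),\\
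\dot\zeta&=\alpha\,\zeta+\Big(2zqn\rho\Big(1+\frac zk\Big)+\frac{2\rho x\dot x}{\tau k}\Big)\nu+\frac{2x}{\tau}\Lambda\,\psi,
\end{aligned}
\end{equation}
where
\[
\Lambda:=-\rho(\tau-\rho)+2zq\rho(1+n\rho)-\tau zqn\rho+2zq(\tau-\rho)(1+(n+1)\rho).
\]
We claim that every off-diagonal coefficient in \eqref{eq.positive} is nonnegative.
Since $\rho<\tau<1$, this is clear except for $\Lambda$.
For fixed $z$, the quantity $\Lambda$ is affine in $\tau\in[\rho,1]$, and its endpoint values are
\[
\Lambda\big|_{\tau=\rho}=zq\rho(2+n\rho),
\qquad
\Lambda\big|_{\tau=1}=q\big(2z(1-\rho^2)-(1-z)C\rho\big).
\]
The first is positive, and so is the second when $z\geq1$.
When $z<1$, we have $C\rho\leq e^z-1\leq z/(1-z)$ and $\rho\leq(e-1)/3<1/\sqrt2$, and so the second is again positive.
This proves the claim.

A linear system with nonnegative off-diagonal coefficients preserves the nonnegative orthant.
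At time $s$, we have $\zeta>0$ and $\psi=\nu=0$, and so $\psi,\nu,\zeta\geq0$ thereafter.
Let $s\to-\infty$.
By Lemma~\ref{lem.escape}(a), the variation of $\Gamma_X$ satisfies the same equations and inequalities, with $x,\xi=e^t+O(e^{2t})$ and $\mu,\nu=O(e^{2t})$ as $t\to-\infty$.
By Lemma~\ref{lem.basin}, it converges as $t\to\infty$, with $\delta L\to0$ and $\mu\to\frac nC\gamma$.
In particular, $\nu(\infty)=\sqrt a\,\mu(\infty)$, and so
\begin{equation}
\label{eq.gamma}
\frac nC\Big(1+\frac ak\Big)\gamma=\psi(\infty)=\frac1k\int_{-\infty}^\infty x'(t)\nu(t)\,dt.
\end{equation}
Since $x$ does not depend on $N$, it suffices to bound $\nu$ independently of $N$.

For the lower bound, $\dot\zeta\geq\alpha\zeta$ gives
\[
\zeta(t)\geq\frac{2n}{C}x(t)^2\exp\Big(-\frac2\tau\int_{-\infty}^tzq(1+n\rho)\Big).
\]
Hence $\dot\nu\geq kq(K^{-1}-2(1+a)\nu)$ on $[0,2]$.
Since $\nu(0)\geq0$ and $kq\geq(e^a+C-1)^{-1}$, it follows that $\nu\geq1/K$ on $[1,2]$.
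The integral in \eqref{eq.gamma} is therefore at least $1/K$.

For the upper bound, put $G:=\frac{2n}{C}\xi^2+C\mu^2+\nu^2/\sqrt N$.
The linearized equations and the convexity of $\varphi$ give
\[
\tfrac12\dot G=\tfrac{2n}{C}(\tau-\rho)\xi^2-\tau\langle\delta L,\delta A\rangle\leq(\tau-\rho)G.
\]
Thus $G/x^2$ never exceeds its initial limit $2n/C$, and so $|\xi|,|\mu|\leq x$.
By \eqref{eq.linear},
\[
\dot\nu=kq(1+\rho)\Big(x\mu+\frac{\rho}{1+\rho}y-\nu\Big)\leq kq(1+\rho)(2a-\nu).
\]
Then $\nu\leq2a$, and the integral in \eqref{eq.gamma} is at most $2a^{3/2}$.
\end{proof}

We arrive at our second main result.

\begin{theorem}
\label{thm.smoothing}
For every $C\geq3$, $N\geq1$ and $\tau\in(0,1)$, label-smoothed cross-entropy is flattening.
\begin{itemize}
\item[(a)]
With probability that is positive for every $p\geq C-1$ and at least $1-Ke^{-p/K}$, the pair $(H_0,W_0)$ selects a global minimizer that violates (NC2), (NC3) and (NC4).
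\item[(b)]
As $p\to\infty$, the ratio $r$, defined on $\mathcal{E}$, satisfies
\[
Np\,(r-1)\longrightarrow\kappa\,\chi^2_{C-1}
\]
in distribution, where $\kappa$ lies between two positive constants that depend only on $C$ and $\tau$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem.derivative}, $m_\tau$ is not identically zero.
Then (a) follows from Theorem~\ref{thm.selection} and Lemma~\ref{lem.flat}.
For (b), recall that $m_\tau$ is invariant under scaling, and so we may take $X^2=\frac1p\sum_jg_jg_j^\top$.
Then $X=\Pi+\frac12(X^2-\Pi)+O(1/p)$ in probability.
The squared entries of $g_j$ have covariances $2\Pi_{cc'}^2=\frac{2(C-2)}{C}\delta_{cc'}+\frac{2}{C^2}$.
The central limit theorem and Lemma~\ref{lem.derivative} therefore give
\[
\sqrt p\,m_\tau(X)\longrightarrow\mathsf{N}\Big(0,\gamma^2\frac{C-2}{2C}\Pi\Big).
\]
By Theorem~\ref{thm.selection}(b), $r-1=\frac{C}{2a}\|m_\tau(X)\|^2+O(\|m_\tau(X)\|^4)$.
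The result follows with $\kappa:=N\gamma^2(C-2)/(4a)$.
\end{proof}

\section{Discussion}

Within the family \eqref{eq.loss}, and with at least three classes, the route to neural collapse in~\cite{MixonPP:20} works at every smoothing level precisely when the loss is quadratic.
Its first step, alignment with $T$, holds for every loss in the family.
The second step fails because the bias and the global mean leave the subspace $S$ and do not fully return.

Several questions remain.
We make no claim outside the event $\mathcal{E}$.
Is $\Omega_\tau=\mathcal{P}$ for label smoothing, so that neural collapse fails almost surely?
Can the exceptional set in Theorem~\ref{thm.rigid}(b) be nonempty?
Theorem~\ref{thm.smoothing}(b) fixes $C$ and $\tau$, and $N$ enters \eqref{eq.reduced} only as the relative speed of the bias.
Can $r$ be large when there are many classes and the bias is trained more slowly?
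Finally, cross-entropy without smoothing has no minimizer, and so it lies outside our theorems.
Does the same mechanism slow its convergence to a regular simplex?

\begin{thebibliography}{WW}

\bibitem{AbsilK:06}
P.-A.\ Absil, K.\ Kurdyka,
On the stable equilibrium points of gradient systems,
Systems Control Lett.\ 55 (2006) 573--577.

\bibitem{DuHL:18}
S.\ S.\ Du, W.\ Hu, J.\ D.\ Lee,
Algorithmic regularization in learning deep homogeneous models:\ Layers are automatically balanced,
NeurIPS 2018, 384--395.

\bibitem{GarrodKT:25}
C.\ Garrod, J.\ P.\ Keating, C.\ Thrampoulidis,
Diagonalizing the softmax:\ Hadamard initialization for tractable cross-entropy dynamics,
arXiv:2512.04006

\bibitem{GuoEtal:24}
L.\ Guo, G.\ Andriopoulos, Z.\ Zhao, Z.\ Dong, S.\ Ling, K.\ Ross,
Cross entropy versus label smoothing:\ A neural collapse perspective,
arXiv:2402.03979

\bibitem{GusevGY:26}
Y.\ Gusev, E.\ Golikov, D.\ Yarotsky,
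The accuracy well:\ Nonmonotone accuracy dynamics at vanishing initialization,
arXiv:2610.20439

\bibitem{JacotEtal:21}
A.\ Jacot, F.\ Ged, B.\ \c{S}im\c{s}ek, C.\ Hongler, F.\ Gabriel,
Saddle-to-saddle dynamics in deep linear networks:\ Small initialization training, symmetry, and sparsity,
arXiv:2106.15933

\bibitem{JiEtal:21}
W.\ Ji, Y.\ Lu, Y.\ Zhang, Z.\ Deng, W.\ J.\ Su,
An unconstrained layer-peeled perspective on neural collapse,
arXiv:2110.02796

\bibitem{LiLL:21}
Z.\ Li, Y.\ Luo, K.\ Lyu,
Towards resolving the implicit bias of gradient descent for matrix factorization:\ Greedy low-rank learning,
ICLR 2021.

\bibitem{Lojasiewicz:65}
S.\ \L ojasiewicz,
Ensembles semi-analytiques,
IHES lecture notes, 1965.

\bibitem{MixonPP:20}
D.\ G.\ Mixon, H.\ Parshall, J.\ Pi,
Neural collapse with unconstrained features,
arXiv:2011.11619

\bibitem{PapyanHD:20}
V.\ Papyan, X.\ Y.\ Han, D.\ L.\ Donoho,
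Prevalence of neural collapse during the terminal phase of deep learning training,
Proc.\ Natl.\ Acad.\ Sci.\ U.S.A.\ 117 (2020) 24652--24663.

\bibitem{SaxeMG:14}
A.\ M.\ Saxe, J.\ L.\ McClelland, S.\ Ganguli,
Exact solutions to the nonlinear dynamics of learning in deep linear neural networks,
ICLR 2014.

\bibitem{SeleznovaEtal:23}
M.\ Seleznova, D.\ Weitzner, R.\ Giryes, G.\ Kutyniok, H.-H.\ Chou,
Neural (tangent kernel) collapse,
arXiv:2305.16427

\bibitem{SzegedyEtal:16}
C.\ Szegedy, V.\ Vanhoucke, S.\ Ioffe, J.\ Shlens, Z.\ Wojna,
Rethinking the Inception architecture for computer vision,
CVPR 2016, 2818--2826.

\bibitem{WangEtal:22}
X.\ Wang, A.\ N.\ Wang, M.\ Zhou, R.\ Ge,
Plateau in monotonic linear interpolation:\ A ``biased'' view of loss landscape for deep networks,
arXiv:2210.01019

\bibitem{ZhaoEtal:26}
J.\ Zhao, T.\ S.\ Cheng, W.\ Masarczyk, A.\ Lucchi,
Optimizer choice matters for the emergence of neural collapse,
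arXiv:2602.16642

\bibitem{ZhouEtal:22a}
J.\ Zhou, X.\ Li, T.\ Ding, C.\ You, Q.\ Qu, Z.\ Zhu,
On the optimization landscape of neural collapse under MSE loss:\ Global optimality with unconstrained features,
arXiv:2203.01238

\bibitem{ZhouEtal:22b}
J.\ Zhou, C.\ You, X.\ Li, K.\ Liu, S.\ Liu, Q.\ Qu, Z.\ Zhu,
Are all losses created equal:\ A neural collapse perspective,
arXiv:2210.02192

\bibitem{ZhuEtal:21}
Z.\ Zhu, T.\ Ding, J.\ Zhou, X.\ Li, C.\ You, J.\ Sulam, Q.\ Qu,
A geometric analysis of neural collapse with unconstrained features,
arXiv:2105.02375

\end{thebibliography}
\end{document}
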